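# The Exact Penalty Threshold for Universal Consistency of Euclidean and Hyperbolic Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over hyperbolic Transformers of unrestricted depth was recently claimed to be strongly universally consistent [1]. That class interpolates every sample with distinct inputs, and some of its minimizers are inconsistent. We determine exactly how much regularization is needed. Let $t$ be the sample size, $W_t\le\infty$ the number of weights, and $\lambda_t$ the coefficient of an $\ell^p$ penalty, $0<p\le2$. For deep networks whose weight count times depth is at least of order $t$, and whose feed-forward layers hold a fixed share of the weights, penalized least squares is universally consistent if and only if
$$\lambda_t\to0\qquad\text{and}\qquad\lambda_t\log\!\big(\log t+t/W_t\big)\to\infty .$$
The criterion is the same for every $p$, for every curvature including zero, and for both the tangent and the geodesic loss. When it holds, convergence is almost sure under a second moment condition alone, even with one head and one hidden neuron per block. When it fails, a single compactly supported distribution defeats every choice of minimizers.

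## 1 Introduction

Transformers [26] can approximate arbitrary continuous maps between sequences [28]. The corresponding statistical property is *universal consistency*: the risk of the fitted network should tend to the Bayes risk whatever the distribution of the data [9].

Theorem 1 of [1] asserts this property for truncated least squares over all finite compositions of hyperbolic Transformer blocks. It assumes compactly supported data and blocks with at least two heads and four hidden neurons. A closely related statement appears in [8]. The argument bounds capacity by counting the weights of a fixed number of blocks, while its approximation step needs arbitrarily many blocks. Section 3.1 shows that the conclusion can fail.

Counting weights gives no control once the number of weights times the depth reaches the sample size [2]. In that regime one usually penalizes the size of the weights. **We find the necessary and sufficient condition on the penalty for universal consistency.**

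**Contributions.**

1. We prove strong universal consistency of penalized least squares over the class of [1], and over any sequence of its sub-architectures whose depth tends to infinity. Compact support is not needed, blocks of size $(1,1,1)$ suffice, and the geodesic loss is covered.
2. We prove that the condition on the penalty is necessary for deep networks in the regime above. It depends on the architecture only through the number of samples per weight. For a fixed block size, the threshold is $1/\log t$ at depth $t^\alpha$ with $1/2\le\alpha<1$, and it rises to $1/\log\log t$ at depth $t$ and beyond.
3. For the converse, we show that networks with $O(W)$ weights shatter $K\le W^2$ points at penalty $O(\log(\log K+K/W))$. We then turn this into inconsistency of every minimizer under one fixed distribution.

The blocks are those of [1], with ordinary softmax and Möbius residual connections. Only the estimator changes. We study approximate global minimizers and do not address how to compute them.

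## 2 Related Works

**Universal Approximation.** Yun et al. [28] prove universality for Euclidean blocks of size $(2,1,4)$ by quantizing the input, giving each token a code that identifies its context, and memorizing the codes. We follow that plan, together with ideas from one-neuron residual networks [17] and control by flows [16, 20]. De Feo [4] treats arbitrary input measures using a wider residual stream.

**Regression and Capacity.** Lai and Sun [14] and Shi and Liao [21] obtain minimax or nearly minimax rates for Hölder targets with networks of controlled size. For hard attention, the VC dimension is the number of weights times the depth, up to logarithms [27]. Bounds for softmax attention are given in [5]. Norm-based bounds are known for Transformers [24] and, independently of depth, for residual networks [6, 18]. In particular, E, Ma and Wang [6] analyze a penalized estimator. These norm-based results give sufficient conditions for generalization. We know of no published necessary and sufficient condition on a weight penalty for universal consistency of Transformers.

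**Bit Extraction and Expanding Maps.** Storing many labels in one weight is a classical route to VC lower bounds [11, 2], and iterated expanding maps underlie depth separations [23, 3]. A direct implementation pays a constant penalty for each extracted bit. We pay only the logarithm of the number of bits. To do so we use the growth of the Lipschitz constant of attention with the size of its input [10]. The construction creates a very large token, resembling the massive activations observed in [22].

**Hyperbolic Networks.** Möbius layers were introduced in [7]. Hyperbolic feed-forward networks that are conjugate to Euclidean ones inherit their universality [13]. The logarithmic map does not turn Möbius residual connections into Euclidean ones, so we give a direct argument.

## 3 The Generalized Set-up

Fix the token dimension $d\ge1$, the sequence length $L\ge1$ and the curvature parameter $c\ge0$. We identify the Poincaré ball $\mathbb D_c^d$ with $\mathbb R^d$ through $\log_0^c$ (Appendix A). A sequence is then a matrix $Z\in\mathbb R^{d\times L}$ with columns $z_j$.

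Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $u\boxplus v$ | $\log_0^c(\exp_0^cu\oplus_c\exp_0^cv)$, applied columnwise; $u+v$ if $c=0$ |
| $\lvert\cdot\rvert$, $\lVert Z\rVert$ | Euclidean or Frobenius norm; $\max_j\lvert z_j\rvert$ |
| $\pi_M$ | projection of each token onto the centred ball of radius $M$ |
| $h,s,r$ | number of heads, head size, number of hidden neurons |
| $N$, $W$ | number of blocks, number of scalar parameters |
| $[x]$ | the sequence $(xe_1,2e_1,\dots,2e_1)$, for $x\in\mathbb R$ |

### 3.1 A Motivating Example

Let $X=[x]$ with $x$ uniform on $[-1,1]$, and let $Y=(\xi e_1,0,\dots,0)$ with $\xi$ an independent fair sign. The regression function is zero.

For almost every sample of any size, the class of [1] contains a network with zero empirical risk and excess risk at least $1/8$. This remains so after truncation at any radius $M\ge1$. The proof is in Appendix B.5. Hence Theorem 1 of [1] cannot hold for an arbitrary choice of empirical minimizer.

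### 3.2 Attention, Feed-Forward Layers and the Penalty

A block consists of three sublayers $Z\mapsto Z\boxplus V(Z)$, where $V(Z)$ is, in turn,
$$\sum_{j=1}^hU_f^jU_v^jZ\,\sigma\big((U_k^jZ)^\top U_q^jZ\big),\qquad U_2\,\mathrm{ReLU}(U_1Z+l_1\mathbb 1^\top),\qquad l_2\mathbb 1^\top. \tag{1}$$
Here $\sigma$ is the columnwise softmax, $U_q^j,U_k^j,U_v^j,(U_f^j)^\top\in\mathbb R^{s\times d}$, $U_1,U_2^\top\in\mathbb R^{r\times d}$, $l_1\in\mathbb R^r$ and $l_2\in\mathbb R^d$. These are equations (5) and (6) of [1], with Möbius sums read from left to right. A *stack* is a finite composition of blocks.

A parameter $\theta$ consists of a stack $F$, a positional encoding $E\in\mathbb R^{d\times L}$ and a truncation radius $M\ge0$. It defines the predictor
$$f_\theta(X)=\pi_M F\big((\pi_MX)\boxplus E\big).$$
Fix $p\in(0,2]$. The *cost* of $\theta$ is
$$\Omega(\theta)=\sum_{\text{entries }w\text{ of the }l_2}|w|^{\min(p,1)}+\sum_{\text{all other entries }w\text{ of }\theta}|w|^p. \tag{2}$$
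The cost of a stack is its contribution to (2). Padding with zero weights changes neither $f_\theta$ nor $\Omega(\theta)$.

The exponent on $l_2$ is capped at one because otherwise a translation could be made arbitrarily cheap by spreading it over many blocks. All our constructions have $l_2=0$, so the results also hold without output biases. For that architecture, $p=2$ gives the usual weight decay. The case $p=1$ is the lasso.

## 4 Theoretical Analysis

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. pairs of sequences with Borel law $\rho$ and $\mathbb E|Y|^2<\infty$. Let $\mathsf d$ be either of the metrics
$$\mathsf d_1(Z,Z')=|Z-Z'|,\qquad \mathsf d_2(Z,Z')=\Big(\sum_j d_c(\exp_0^cz_j,\exp_0^cz_j')^2\Big)^{1/2}.$$
They are identified in [1], but they differ when $c>0$ and $d\ge2$, so we treat both. Put
$$\mathcal E(f)=\mathbb E\,\mathsf d(f(X),Y)^2,\qquad\mathcal E_D(f)=\frac1t\sum_{i=1}^t\mathsf d(f(X_i),Y_i)^2,$$
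and let $\mathcal E^*$ be the infimum of $\mathcal E$ over measurable maps.

Choose sizes $h_t,s_t,r_t,N_t\in\{1,2,\dots,\infty\}$, where $\infty$ means that any finite value is allowed. Let $\Theta_t$ be the set of parameters with at most these sizes, and put
$$W_t=N_t(4h_ts_td+2dr_t+r_t+d)+dL+1,\qquad\Lambda_t=\log\big(\log t+t/W_t\big).$$
Given deterministic $\lambda_t>0$ and $\varepsilon_t\to0$, let $\hat\theta_t\in\Theta_t$ be any measurable choice with
$$\mathcal E_D(f_{\hat\theta_t})+\lambda_t\Omega(\hat\theta_t)\le\inf_{\theta\in\Theta_t}\big\{\mathcal E_D(f_\theta)+\lambda_t\Omega(\theta)\big\}+\varepsilon_t. \tag{3}$$
Such a choice exists by separability when $\varepsilon_t>0$. Write $\hat f_t=f_{\hat\theta_t}$.

**Theorem 1.** *Let $N_t\to\infty$, and consider the conditions*

*(i) $\lambda_t\to0$;*

*(ii) $\lambda_t\Lambda_t\to\infty$.*

*If both hold, then $\mathcal E(\hat f_t)\to\mathcal E^*$ almost surely for every $\rho$ with $\mathbb E|Y|^2<\infty$.*

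*Conversely, suppose that $L\ge2$ and that, for some $a_0\in(0,1]$ and all large $t$,*
$$W_tN_t\ge a_0t,\qquad r_tN_t\ge a_0\min(W_t,t),\qquad\text{and that}\quad N_t/\log t\to\infty. \tag{4}$$
*If (i) or (ii) fails, there is a compactly supported $\rho$ such that, for every choice in (3), $\mathcal E(\hat f_t)$ does not converge to $\mathcal E^*$ in probability.*

The proof is in Appendix B.

**Feasibility of the conditions.** Since $\Lambda_t\ge\log\log t$, the choice $\lambda_t=(\log\log t)^{-1/2}$ works for every architecture with $N_t\to\infty$. The truncation radius is trained with the other parameters, so it needs no growth conditions.

**Interpretation of the conditions.** Condition (i) removes the bias of the penalty, and (ii) prevents the network from fitting noise. In (4), the first inequality describes the regime where counting weights fails. The second holds whenever the feed-forward layers contain a fixed share of the weights. For a fixed block size we have $W_t\asymp N_t$, and (4) reduces to $N_t\gtrsim\sqrt t$. This gives the following special cases.

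**Corollary 2.** *Fix $(h,s,r)\ge(1,1,1)$, $L\ge2$ and $c\ge0$. At each depth below, $\hat f_t$ is strongly universally consistent if and only if $\lambda_t\to0$ and the stated condition holds.*

| Depth $N_t$ | Condition |
|---|---|
| $\lceil t^\alpha\rceil$, $\ 1/2\le\alpha<1$ | $\lambda_t\log t\to\infty$ |
| $\lceil t\exp(-(\log t)^\alpha)\rceil$, $\ 0<\alpha<1$ | $\lambda_t(\log t)^\alpha\to\infty$ |
| at least $t$, including the unrestricted class of [1] | $\lambda_t\log\log t\to\infty$ |

**Remark 3 (The size assumption).** The first inequality in (4) cannot be weakened by a power of $t$. If $c=0$, $N_t\to\infty$ and $W_tN_t\le t^{1-\gamma}$ for some $\gamma>0$, then $\lambda_t=(\log t)^{-2}$ gives strong universal consistency, although (ii) fails. This is proved together with Theorem 1.

For sufficiency, we bound the entropy of the networks of cost at most $R$ (Step 1), deduce a uniform law of large numbers when $R=o(\Lambda_t)$ (Step 2), and prove approximation under an arbitrary distribution (Step 3). Necessity rests on the next lemma (Step 4). It implies that cost $O(\Lambda_t)$ is enough to shatter a number of points proportional to $t$.

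**Lemma 4 (Shattering at small cost).** *Let $L\ge2$. There are $C_1\ge1$ and $k_0\ge2$, depending only on $L$ and $p$, with the following property. For all integers $k\ge k_0$ and $m,r\ge1$, there is a set $S\subset[-1,1]$ of $2^km$ points such that every $y:S\to\{\pm1\}$ is realized by a stack of blocks of size $(1,1,r)$ with*
$$\text{depth}\le C_1(2^k/r+k+m),\qquad\text{cost}\le C_1\log(k+m).$$
*Here "realized" means that for each $x\in S$, the stack maps $[x]$ to a sequence in $(\mathbb Re_1)^L$ whose first token $x'e_1$ satisfies $1/6\le y(x)x'\le2$.*

## 5 Conclusion & Future Works

Under (4), universal consistency of penalized Transformers is decided by the single quantity $\log(\log t+t/W_t)$, and weak and strong universal consistency coincide. We have not determined the exact threshold outside (4), for example at depth $O(\log t)$. We also claim no distribution-free rate of convergence, since none exists for any estimator [9, Chapter 3]. It remains to be seen whether layer normalization, which would suppress the large token in our construction, changes the threshold.

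# Appendix

Constants $C$ may change from line to line and depend only on $d,L,c,p$.

## A Fundamentals of Hyperbolic Geometry

For $c>0$ we use the conventions of [1]:
$$\exp_0^cu=\tanh(\sqrt c|u|)\frac{u}{\sqrt c|u|},\qquad x\oplus_cy=\frac{(1+2c\langle x,y\rangle+c|y|^2)x+(1-c|x|^2)y}{1+2c\langle x,y\rangle+c^2|x|^2|y|^2}.$$
The map $\log_0^c$ is the inverse of $\exp_0^c$, and $d_c(x,y)=|\log_0^c((-x)\oplus_cy)|$. For $c=0$ these are the Euclidean operations. We use three standard facts [25, 7].

**(G1)** The map $v\mapsto u\boxplus v$ is a diffeomorphism with inverse $v\mapsto(-u)\boxplus v$. The map $u\mapsto u\boxplus v$ is a bijection. If $u$ and $v$ lie on a common line through $0$, then $u\boxplus v=u+v$.

**(G2)** The point $u\boxplus v$ is at geodesic distance $|v|$ from $u$. Hence $\big||u\boxplus v|-|v|\big|\le|u|$.

**(G3)** In these coordinates the Riemannian metric preserves radial lengths and multiplies angular lengths at $u$ by $\sinh(2\sqrt c|u|)/(2\sqrt c|u|)$. Hence $\mathsf d_1\le\mathsf d_2\le e^{2\sqrt c\,b}\mathsf d_1$ on $\{\|Z\|\le b\}$. Also $\mathsf d(0,Z)=|Z|$, and $\mathsf d_1=\mathsf d_2$ on $(\mathbb Re_1)^L$.

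**Lemma 5.** *For all $u,v\in\mathbb R^d$, in operator norm,*
$$\|\partial_v(u\boxplus v)\|\le C(1+|u|)e^{C|v|},\qquad\|\partial_u(u\boxplus v)\|\le e^{C(1+|u|)|v|}.$$

*Proof.* The case $c=0$ is trivial, and by scaling we may take $c=1$. Put $x=\exp_0u$, $y=\exp_0v$ and $q=x\oplus y$. The map $\exp_0$ has bounded derivatives up to order two. The denominator $\Delta$ of $q$ satisfies $\Delta\ge(1-|y|)^2\ge e^{-4|v|}$. So the derivatives of $q$ and $\log\Delta$ in $(u,v)$, up to order two, are bounded by $Ce^{C|v|}$.

Where $|q|\le1/2$, the map $\log_0$ has bounded derivatives. Where $|q|\ge1/2$, the identity $1-|q|^2=(1-|x|^2)(1-|y|^2)/\Delta$ gives
$$u\boxplus v=\frac q{|q|}\Big(\log(1+|q|)+\log\cosh|u|+\log\cosh|v|+\tfrac12\log\Delta\Big).$$
The first and second derivatives of $\log\cosh|\cdot|$ are bounded. In both regions, therefore, all first and second derivatives of $u\boxplus v$ are at most $C(1+|u|)e^{C|v|}$. This gives the first claim.

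Since $\partial_u(u\boxplus0)=I$, integrating the mixed derivative gives $\|\partial_u(u\boxplus v)\|\le1+C(1+|u|)|v|e^{C|v|}$. The second claim follows. ∎

## B Detailed Proof of Theorem 1

### B.1 Step 1: Capacity Estimates

**Lemma 6.** *Let $R\ge2$ and $\Gamma=e^{CR}$, with $C$ large enough. For any architecture with $N$ blocks and any $\theta,\theta'$ in it of cost at most $R$,*
$$\|f_\theta(X)-f_\theta(X')\|\le e^\Gamma\|X-X'\|,\qquad\|f_\theta(X)-f_{\theta'}(X)\|\le Ne^\Gamma|\theta-\theta'|.$$
*If $\|Y\|\le R$, the loss $\mathsf d(f_\theta(X),Y)^2$ is at most $R^C$ and obeys the same two Lipschitz bounds. For $c=0$ one may also take $\Gamma=CNR$.*

*Proof.* Define the strength $\omega$ of an attention or feed-forward sublayer as the sum of the squares of its weights, and that of a shift as $|l_2|$. In all cases
$$\|V(Z)\|\le\omega(1+\|Z\|).$$
Since $p\le2$, we have $\sum\omega\le2R^{2/p}$. The inequalities $\log(1+w^2)\le C|w|^p$ and $\log(1+|w|)\le C|w|^{\min(p,1)}$ give $\sum\log(1+\omega)\le CR$.

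Both $M$ and $\|E\|$ are at most $R^{1/p}$. By (G2), each sublayer multiplies $1+\|Z\|$ by at most $1+\omega$. Every hidden state therefore lies in the convex set $\{1+\|Z\|\le b\}$, where $b=e^{CR}$.

Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. On this set, each $V$ is thus Lipschitz with constant $\omega(1+2\omega b^2)$. By Lemma 5, the sublayer has Lipschitz constant at most
$$e^{C\omega b^2}+Cb\,e^{C\omega b}\,\omega(1+2\omega b^2)\le\exp(\omega e^{CR}).$$
The positional encoding contributes a factor at most $\exp(e^{CR})$, and $\pi_M$ is $1$-Lipschitz. Multiplying these factors proves the first bound. The same bound holds for any consecutive group of sublayers, along trajectories that stay in the set.

For the second bound, pass from $\theta$ to $\theta'$ by changing one group at a time: the input radius, $E$, the $3N$ sublayers, and the output radius. All intermediate networks obey the estimates above with $2R$ in place of $R$. By Cauchy–Schwarz, $V$ is Lipschitz in its own weights with constant $C(1+R^{2/p})^2b^3$, whatever the values of $h,s,r$. Also $\pi_M$ is $1$-Lipschitz in $M$. Lemma 5 and the bound for the later sublayers show that each change moves the output by at most $\exp(e^{CR})|\theta-\theta'|$.

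For $c=0$, each sublayer is $e^{CR}$-Lipschitz in its input and in its weights, which gives $\Gamma=CNR$. The statements about the loss follow from $\|f_\theta\|\le R^{1/p}$ and (G3), after enlarging $C$. ∎

Consider the losses $(X,Y)\mapsto\mathsf d(f_\theta(X),Y)^2$ with $\theta\in\Theta_t$ and $\Omega(\theta)\le R$, restricted to $\|Y\|\le R$. Let $H(\epsilon)$ be the logarithm of their covering number in the supremum norm, for $0<\epsilon<1$. Then
$$H(\epsilon)\le\min\Big\{(e^\Gamma/\epsilon)^C,\ \ CW_t\big(\Gamma+\log(W_t/\epsilon)\big)\Big\}. \tag{5}$$
For the first bound, note that $f_\theta=f_\theta\circ\pi_{R^{1/p}}$, and that $f_\theta$ is an $e^\Gamma$-Lipschitz map of $\{\|X\|\le R^{1/p}\}$ into itself. Recording its rounded values on a grid gives the bound [12]. For the second, cover the parameter set, which lies in a ball of radius $R^C$ in $\mathbb R^{W_t}$, at scale $\epsilon/(N_te^\Gamma)$.

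### B.2 Step 2: Finite Sample Error Bound

**Lemma 7.** *Let $Y$ be bounded, $R_t\to\infty$ and $R_t=o(\Lambda_t)$. Then, almost surely,*
$$\sup_{\theta\in\Theta_t,\ \Omega(\theta)\le R_t}|\mathcal E_D(f_\theta)-\mathcal E(f_\theta)|\to0.$$
*The same holds with $R_t=(\log t)^3$ if $c=0$ and $W_tN_t\le t^{1-\gamma}$ for some $\gamma>0$.*

*Proof.* Fix $\epsilon\in(0,1)$. For large $t$ the losses lie in $[0,G_t]$, where $G_t=R_t^C$. By Hoeffding's inequality and a union bound, the supremum exceeds $3\epsilon$ with probability at most
$$2\exp\big(H(\epsilon)-2t\epsilon^2/G_t^2\big).$$
Here $G_t$ is at most a power of $\log t$. By the Borel–Cantelli lemma, it suffices to show that $H(\epsilon)G_t^2/t\to0$. We split the indices $t$ into two sets.

If $t/W_t\le(\log t)^2$, then $\Lambda_t\le3\log\log t$ for large $t$, so $\Gamma=(\log t)^{o(1)}$. The first bound in (5) gives $H(\epsilon)=t^{o(1)}$.

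If $t/W_t>(\log t)^2$, then $\Lambda_t\le\log(2t/W_t)$, so $\Gamma$ and $G_t$ are both $(t/W_t)^{o(1)}$. Moreover $\log W_t\le\log t\le(t/W_t)^{1/2}$. The second bound in (5) gives
$$H(\epsilon)G_t^2/t\le(t/W_t)^{-1/2+o(1)}\to0.$$

For the last assertion, the second bound in (5) with $\Gamma=CN_tR_t$ gives $H(\epsilon)\le t^{1-\gamma+o(1)}$. ∎

### B.3 Step 3: Universal Approximation

A *neuron* is a tokenwise map $u\mapsto u\boxplus a\,\mathrm{ReLU}(\langle w,u\rangle-b)$, with $a,w\in\mathbb R^d$ and $b\in\mathbb R$. It is a block of size $(1,1,1)$. We call $\mathbb Re_1$ the *axis*.

**Lemma 8.** *(a) Each flow map of a smooth compactly supported vector field on $\mathbb R^d$ is a locally uniform limit of compositions of neurons.*

*(b) Given distinct $z_1,\dots,z_n$ and arbitrary $y_1,\dots,y_n$ in $\mathbb R^d$, some composition of neurons maps each $z_i$ to $y_i$. If all these points lie on the axis, the composition can be chosen to preserve the axis and to be piecewise linear on it with nonzero slopes.*

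*Proof.* (a) Let $P$ be the field, and fix a ball containing its support and the compact set of interest. The flow preserves this ball. By (G1), the smooth matrix $J(u)=\partial_v(u\boxplus v)|_{v=0}$ is invertible. Sums $v(u)=\sum_ia_i\mathrm{ReLU}(\langle w_i,u\rangle-b_i)$ are uniformly dense in the continuous maps on a compact set [15], so we can approximate $J^{-1}P$ by such a sum on a slightly larger ball. By Grönwall's inequality, the flow of $Jv$ is close to that of $P$ on the original ball.

Now apply the neurons of $v$ one after another, with outer weights multiplied by $\eta$. The result is $u+\eta J(u)v(u)+O(\eta^2)$, uniformly on the larger ball. This is a consistent one-step scheme for the Lipschitz field $Jv$, so its iterates converge to the flow as $\eta\to0$.

(b) By (a) we can approximate a translation on a compact set. So we may assume that the $z_i$ are distinct and that their first coordinates exceed those of all the $y_i$. Choose $w$ near $e_1$ and reorder the pairs so that
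$$\max_i\langle w,y_i\rangle<\langle w,z_1\rangle<\dots<\langle w,z_n\rangle.$$
For $i=n,\dots,1$, choose $b$ strictly between $\langle w,z_i\rangle$ and its predecessor in this chain. Apply the neuron with $a=((-z_i)\boxplus y_i)/(\langle w,z_i\rangle-b)$. It sends $z_i$ to $y_i$ and fixes the current positions of all the other points.

On the axis, use an exact translation by a constant neuron, and take $w=e_1$. Each later neuron then has slopes $1$ and $(y_i-b)/(z_i-b)<0$. ∎

**Lemma 9.** *If $\mathbb E|Y|^2<\infty$, the infimum of $\mathcal E(f_\theta)$ over networks with blocks of size $(1,1,1)$ is $\mathcal E^*$.*

*Proof.* Let $g$ be measurable with finite risk. By Minkowski's inequality, $\sqrt{\mathcal E}$ is continuous for the distance $(\mathbb E\,\mathsf d(f(X),g(X))^2)^{1/2}$. By dominated convergence, we may first replace $g$ by $\pi_Ag$, and then by $(\pi_Ag)\circ\pi_M$ for a large $M\ge A$.

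It is therefore enough to approximate a map $g$ with $\|g\|\le M$ by maps $Z\mapsto F(Z\boxplus E)$, in probability under the law $\mu$ of $\pi_MX$. The output truncation turns this into convergence in mean square.

*Positions.* Let column $j$ of $E$ have norm $3jM$. By (G2), token $j$ of $Z\boxplus E$ lies in the annulus with radii $(3j\pm1)M$, and these annuli are disjoint. By (G1), $Z\mapsto Z\boxplus E$ is a homeomorphism of $\{\|Z\|\le M\}$ onto its image. Transport $\mu$ and $g$ by this map. By the theorems of Lusin and Tietze, we may assume that $g$ is continuous on $\mathbb R^{d\times L}$.

*Quantization.* Fix $\epsilon>0$. Take a fine cubical grid in $\mathbb R^d$ whose faces have probability zero for every token, and such that no cube meets two annuli. Shrink the finitely many relevant cubes to disjoint closed cubes. With probability at least $1-\epsilon$, every token of $Z$ then lies in one of them.

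On this event, let $Q(Z)$ be the sequence of centres. For a fine enough grid, $|g(Q(Z))-g(Z)|\le\epsilon$. Apply Lemma 8(a), for a long time, to a field that equals $(\text{centre}-u)$ on each cube. This shows that stacks approximate $Q$ uniformly on the event, to any accuracy.

*Contexts.* Let $Z^1,\dots,Z^n$ be the values of $Q$. A centre determines its position in the sequence. Hence each $Z^i$ has $L$ distinct tokens, and different $Z^i$ have different sets of tokens.

Use Lemma 8(b) to send the centres to distinct powers of two on the axis. The $n$ sequences now have distinct means. One head with zero keys adds $\alpha$ times the mean to every token. For small $\alpha\ne0$, all $nL$ resulting tokens are distinct. A second use of Lemma 8(b) gives a stack $F_1$ with $F_1(Z^i)=g(Z^i)$ for all $i$.

Since $F_1$ is continuous, its composition with a close enough approximation of $Q$ is within $2\epsilon$ of $g$ with probability at least $1-\epsilon$. ∎

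### B.4 Step 4: Shattering at Small Cost

All tokens in this step lie on the axis, which we identify with $\mathbb R$. By (G1), $\boxplus$ is ordinary addition there, so the construction is the same for every curvature. Tokens $2,\dots,L$ always share one value, and we write $(u,z)$ for $(u,z,\dots,z)$. We use three kinds of moves.

**Neurons.** The maps $q\mapsto q+a\,\mathrm{ReLU}(\pm q-b)$ with $|b|\le4$, and $q\mapsto q+a$, cost at most $C|a|^{p/2}$. To see this, put a factor $\sqrt{|a|}$ in both the inner and the outer weights.

**Monotone maps.** Let $\psi$ be an increasing piecewise linear bijection equal to the identity near $-\infty$. Let its breakpoints be $b_1<\dots<b_n$ and its slopes $s_0=1,s_1,\dots,s_n$. Let $\psi_i$ agree with $\psi$ up to $b_i$ and have slope $s_i$ afterwards, with $\psi_0$ the identity. For $i<i'$,
$$\psi_{i'}=\Big(\mathrm{id}+\sum_{j=i+1}^{i'}\frac{s_j-s_{j-1}}{s_i}\,\mathrm{ReLU}\big(\cdot-\psi_i(b_j)\big)\Big)\circ\psi_i. \tag{6}$$
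Thus $\psi$ is a stack of $\lceil n/r\rceil$ blocks. If the breakpoints lie in $[-2,2]$ and the slopes in $[1/2,3/2]$, its cost is at most $C\sum_j|s_j-s_{j-1}|^{p/2}$.

**Attention.** Put $\ell=\log(L-1)$ and $\varsigma(x)=1/(1+e^{-x})$. Take a head with $U_fU_v=\alpha e_1e_1^\top$ and $U_k^\top U_q=\gamma e_1e_1^\top$. With balanced factors it costs $2|\alpha|^{p/2}+2|\gamma|^{p/2}$. It maps a token $q\in\{u,z\}$ to
$$q+\alpha\big[u+(z-u)\,\varsigma\big(\gamma q(z-u)+\ell\big)\big]. \tag{7}$$

*Proof of Lemma 4.* We first build an expanding map that costs almost nothing to apply. We then store $m$ labels in each of $2^k$ slopes, and read them out by iterating that map.

**1. A cheap nonlinear step.** Let $B$ be a large power of two and $z_0=B^2+1/B$. Use coordinates $(u,z)=(x/B,\,z_0+\zeta)$, with $|x|\le20$ and $|\zeta|\le1$. For $a\in\{8,-4\}$, apply the following four blocks.

1. Add $-\ell/(2B)$ to all tokens.
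2. Apply (7) with $\alpha=2a/(Bz_0)$ and $\gamma=2B/z_0$.
3. Add $(\ell/2-a)/B$ to all tokens.
4. Apply $q\mapsto q+\frac{z_0-z_1}{z_1-1}\mathrm{ReLU}(q-1)$, where $z_1=(1+\alpha)\big(z_0-\ell/(2B)\big)+(\ell/2-a)/B$.

All coefficients are $O(1/B)$, so the total cost is at most $CB^{-p/2}$. For large $B$, the last block does not move the first token. Put $\nu=1+(\zeta-x/B)/z_0$, so that $z-u=\nu z_0$. Substitution in (7) shows that the new value of $x$ is
$$F_a(x,\zeta)=x-a+\alpha(x-\ell/2)+2a\nu\,\varsigma\big(2\nu(x-\ell/2)+\ell\big).$$
As $B\to\infty$, this converges to $x+a\tanh x$ in $C^2$ on the coordinate box.

The other tokens enter the attention block with value $\tilde z=z_0+\zeta-\ell/(2B)$. They leave it with value
$$(1+\alpha)\tilde z-\alpha\nu z_0\big(1-\varsigma(2B\nu\tilde z+\ell)\big).$$
For large $B$ we have $2B\nu\tilde z\ge B^3$. Blocks 3 and 4 then give
$$|\zeta_{\rm new}|\le2|\zeta|+e^{-B^3}. \tag{8}$$

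**2. Two expanding branches.** Define $\varphi(x)=F_{-4}(F_8(x,0),0)$ on $[-2,2]$. It converges in $C^2$ to $f_2\circ f_1$, where $f_1(x)=x+8\tanh x$ and $f_2(x)=x-4\tanh x$.

Put $J_+=f_1^{-1}([2,6])\subset[2/9,1)$ and $J_-=-J_+$. On $J_\pm$,
$$(f_2\circ f_1)'\ge(1+8\,\mathrm{sech}^21)(1-4\,\mathrm{sech}^22)>3.1,$$
and the image of each $J_\pm$ contains $[-1.8,1.8]$. Hence, for all $B\ge B_0$, the map $\varphi$ has inverse branches $g_\pm:I\to J_\pm$ on $I=[-3/2,3/2]$ with
$$1/C_0\le g_\pm'\le1/3,\qquad|g_\pm''|\le C_0.$$
From here on, all constants are uniform in $B\ge B_0$. By induction, every composition $G$ of these branches satisfies $|G''|\le3C_0/2$.

Let $x_*$ be the fixed point of $g_+$, and put $\beta=g_+'(x_*)\le1/3$. We need a quantitative form of Koenigs' linearization [19]. Write
$$\beta^{-n}(g_+^n)'(x)=\prod_{i=0}^{n-1}\frac{g_+'(g_+^i(x))}{\beta}.$$
The logarithm of factor $i$ is $O(|g_+^i(x)-x_*|)=O(3^{-i})$. So $(g_+^n)'\asymp\beta^n$ on $I$, which improves the bound on that logarithm to $O(\beta^i)$. The product therefore converges uniformly, with error $O(\beta^n)$. Integrating from $x_*$ gives a function $\chi$ such that
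$$g_+^n(x)-x_*=\beta^n\chi(x)+O(\beta^{2n}),\qquad\chi(x_*)=0,\qquad\chi'\asymp1\quad\text{on }I. \tag{9}$$

**3. The points.** Put
$$k'=\lceil2k/p\rceil,\qquad T=C'(k+m),\qquad n=k+k'+T-1,$$
where $C'$ is a sufficiently large integer constant. Let $B$ be the least power of two that is at least $\max(B_0,n^{2/p})$. In particular $B\ge n$.

For $w\in\{\pm\}^k$, let $G_w=g_{w_1}\circ\dots\circ g_{w_k}$ and $x_w=G_w(x_*)$. Put $v_0=g_-^{k'}(0)$. The set $S$ consists of the points
$$x_{w,i}=G_w\big(g_+^{T-i}(v_0)\big),\qquad w\in\{\pm\}^k,\quad1\le i\le m.$$
Let $\delta=C_0^{-k}/4$. The intervals $G_w(I)\subset(-1,1)$ are disjoint, and $G_w(I)$ contains $[x_w-2\delta,x_w+2\delta]$. For large $C'$ we also have $|x_{w,i}-x_w|\le3^{1-(T-m)}\le\delta$.

**4. Storing $m$ labels in one slope.** For $y\in\{\pm\}^m$ put
$$v_y=g_-^{k'}\circ g_{y_1}\circ\dots\circ g_{y_m}(0),\qquad s_y=\chi(v_y)/\chi(v_0).$$
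We have $|v_y-v_0|\le3^{-k'}$ and $x_*-v_0\ge4/9$. By (9), $s_y=1+O(3^{-k'})$. Choose $k_0$ so that $s_y\in[1/2,3/2]$.

For $v\in I$, (9) and the bound on $G_w''$ give
$$G_w(g_+^{T-i}(v))-x_w=G_w'(x_*)\,\beta^{T-i}\chi(v)+O(\beta^{2(T-i)}).$$
Applying this to $v_0$ and to $v_y$, we obtain
$$\tilde x:=x_w+s_y(x_{w,i}-x_w)=G_w(g_+^{T-i}(v_y))+O(\beta^{2(T-i)}). \tag{10}$$
The main term in (10) belongs to $\Psi([-1,1])$, where
$$\Psi=G_w\circ g_+^{T-i}\circ g_-^{k'}\circ g_{y_1}\circ\dots\circ g_{y_i},\qquad\min_I\Psi'\ge C^{-1}\beta^{T-i}C_0^{-(k+k'+m)}.$$
Since $\beta^{T-i}\le3^{-(T-m)}$, the error in (10) is less than $\frac12\min_I\Psi'$ when $C'$ is large. Hence $\tilde x\in\Psi(I)$.

The map $\Psi$ has exactly $n+1$ factors, whatever the value of $i$. Therefore
$$\varphi^j(\tilde x)\in J_+\cup J_-\quad(0\le j\le n),\qquad\varphi^n(\tilde x)\in J_{y_i}. \tag{11}$$

**5. The stack.** Let the desired labels of $x_{w,1},\dots,x_{w,m}$ form the word $y^w$. Starting from $(x,2)$, apply four stages.

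*Load the labels.* Let $\psi(x)=x_w+s_{y^w}(x-x_w)$ for $|x-x_w|\le\delta$. Let $\psi$ be the identity outside the $2\delta$-neighbourhoods of the $x_w$, and interpolate linearly in between. This map fixes $2$, has at most $4\cdot2^k$ breakpoints, and has slopes $1+O(3^{-k'})$ in $[1/2,3/2]$. By (6), it takes at most $\lceil4\cdot2^k/r\rceil$ blocks and costs at most $C2^k3^{-k'p/2}\le C$. It sends $(x_{w,i},2)$ to $(\tilde x,2)$, with $|\tilde x|<1$.

*Create the large token.* Apply $q\mapsto q+\mathrm{ReLU}(q-1)$ exactly $3\log_2B$ times, reaching $(\tilde x,1+B^3)$. Then halve all tokens $\log_2B$ times, using two neurons for each halving. The state is now $(\tilde x/B,z_0)$. This stage has depth and cost $O(\log B)$.

*Iterate.* Apply the steps of part 1 with $a=8$ and then $a=-4$, and repeat this pair $n$ times. The depth is $8n$ and the cost is at most $CnB^{-p/2}\le C$.

Compare the true trajectory with the ideal one, in which $\zeta$ is reset to zero after every step. By (11), the ideal trajectory stays in $|x|\le11$. Let $e_j$ be the distance between the two in the coordinates $(x,\zeta)$ after $j$ steps. By (8) and the derivative bounds on $F_a$, we have $e_{j+1}\le Ce_j+e^{-B^3}$ as long as $e_j\le1$. Since $e_0=0$ and $n\le B$, induction gives
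$$e_j\le C^{2B}e^{-B^3}\le1/100\qquad(j\le2n),$$
provided $B_0$ is large enough.

*Restore the scale.* Double all tokens $\log_2B$ times, at depth and cost $O(\log B)$. By (11), the first token is within $1/100$ of $J_{y^w_i}$. Its product with the label therefore lies in $[1/6,2]$.

Since $n=O(k+m)$ and $\log B=O(\log(k+m))$, the depth and cost are as claimed. The points $x_{w,i}$ do not depend on the labels. They are distinct, because any two indices can be given opposite labels. ∎

### B.5 Completion of the Proofs

*Proof of sufficiency in Theorem 1, and of Remark 3.* Put $R_t=(\Lambda_t/\lambda_t)^{1/2}$. By (i) and (ii), $R_t\to\infty$, $R_t=o(\Lambda_t)$ and $\lambda_tR_t\to\infty$. For Remark 3, take $R_t=(\log t)^3$ instead.

Comparing with $\theta=0$ in (3) gives
$$\lambda_t\Omega(\hat\theta_t)\le\frac1t\sum_{i=1}^t|Y_i|^2+\varepsilon_t.$$
By the strong law of large numbers, almost surely $\Omega(\hat\theta_t)\le R_t$ for all large $t$.

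Any fixed $\theta$ with blocks of size $(1,1,1)$ belongs to $\Theta_t$ for large $t$. Since $\lambda_t\to0$, (3) and the strong law give $\limsup\mathcal E_D(\hat f_t)\le\mathcal E(f_\theta)$ almost surely. Taking a minimizing sequence from Lemma 9 yields
$$\limsup_{t\to\infty}\mathcal E_D(\hat f_t)\le\mathcal E^*\quad\text{almost surely}.$$

We finish with the truncation argument of [9]. For an integer $A$, let $\mathcal E^A$ and $\mathcal E^A_D$ be the risks with response $\pi_AY$. Put $\delta_A^2=\mathbb E\,\mathsf d(Y,\pi_AY)^2$, which tends to zero as $A\to\infty$. Minkowski's inequality, Lemma 7 and the strong law give, almost surely,
$$\sqrt{\mathcal E(\hat f_t)}\le\sqrt{\mathcal E^A(\hat f_t)}+\delta_A\le\sqrt{\mathcal E_D^A(\hat f_t)}+\delta_A+o(1)\le\sqrt{\mathcal E_D(\hat f_t)}+2\delta_A+o(1).$$
Let $t\to\infty$ and then $A\to\infty$. ∎

*Proof of necessity of (i).* Suppose that $\lambda_t\ge\lambda_0>0$ for infinitely many $t$. If $|Y|=1$, comparison with $\theta=0$ gives $\Omega(\hat\theta_t)\le2/\lambda_0$ for all large such $t$. By Lemma 6, $\hat f_t$ is then Lipschitz with a constant $K$ that depends neither on $t$ nor on $\rho$.

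Let $X$ be uniform on two points at distance $1/K$, with responses $(e_1,0,\dots,0)$ and $(-e_1,0,\dots,0)$. The two predictions differ by at most $1$, so one of them errs by at least $1/2$. Thus $\mathcal E(\hat f_t)\ge1/8$, while $\mathcal E^*=0$. ∎

*Proof of necessity of (ii).* Suppose that $\lambda_t\Lambda_t\le A_0$ for all $t$ in an infinite set $\mathcal T$.

**Choice of sizes.** Put $\eta=a_0/(16C_1)$ and $W'=\min(W_t,t)$. Let $2^k$ be the largest power of two not exceeding $\eta W'$. Let $m$ be the largest power of two not exceeding $\max(1,\eta t/W')$. For large $t$ we have $k\ge k_0$, and $K=2^km$ satisfies
$$\eta^2t/4\le K\le t. \tag{12}$$
Apply Lemma 4 with $r=\min(r_t,2^k)$. By (4), its stacks have depth at most $N_t/8+O(\log t)\le N_t/2$ for large $t$. Their cost is at most $2C_1\Lambda_t$ for large $t$, because $k+m\le3(\log t+t/W_t)$.

**The distribution.** Put $C_2=2C_1+1$ and $\tau=24(4L+C_2A_0+4)/\eta$. Let
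$$X=[x],\qquad Y=(\tau\xi e_1,0,\dots,0),$$
where $\xi$ is a fair sign independent of $x$. The law of $x$ will be a Cantor measure which, at selected sample sizes, the estimator cannot distinguish from a measure on a shattered set.

We construct times $t_j\in\mathcal T$ and nested families of $K_j$ disjoint nondegenerate closed intervals, where $K_j$ is a power of two. Level $0$ consists of $[-1,1]$.

Suppose that level $j-1$ is given. Lemma 8(b) provides a tokenwise stack $P_j$ that preserves the axis, fixes $2$, and sends the two endpoints of each interval of that level to $-2$ and $2$. By continuity, every point of $[-1,1]$ has a preimage in the interior of each of these intervals.

Choose $t=t_j\in\mathcal T$, larger than the earlier times, so large that:

- the size estimates above hold;
- $P_j$ has depth at most $N_t/2$ and cost at most $\Lambda_t-2^p$;
- the number $K_j:=K$ in (12) is at least $K_{j-1}$.

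Split the set $S$ of Lemma 4 into $K_{j-1}$ equal parts. Assign one part to each interval of level $j-1$, and choose one $P_j$-preimage of each of its points in the interior of that interval. This gives a set $S_j$ of $K_j$ points.

Follow $P_j$ by a stack from Lemma 4, and take $E=0$ and $M=2$. In this way every labelling of $S_j$ is realized by some $\theta\in\Theta_t$ with $\Omega(\theta)\le C_2\Lambda_t$ and $|f_\theta|^2\le4L$.

Put $R_j=\max(\tau,\,C_2\Lambda_t,\,\tau^2/\lambda_t)$. Level $j$ consists of disjoint intervals $I_x$ centred at the points $x\in S_j$, contained in their parents and of length at most $1/j$. By Lemma 6, we can make them so short that, for both values of $Y$,
$$\big|\mathsf d(f_\theta([x']),Y)^2-\mathsf d(f_\theta([x]),Y)^2\big|\le1/j\qquad\text{whenever }x'\in I_x,\ \Omega(\theta)\le R_j. \tag{13}$$
Finally, let the law of $x$ be the probability measure that gives mass $1/K_j$ to every interval of level $j$, for all $j$. This defines one compactly supported $\rho$, independently of the choices in (3).

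**A likely event.** Take $t=t_j$ and $K=K_j$, and write the sample as $(x_i,\xi_i)$. For $x\in S_j$ let $B_x=\sum_{i\le t:\,x_i\in I_x}\xi_i$. Then
$$\mathbb EB_x^2=t/K,\qquad\mathbb EB_x^4\le t/K+3(t/K)^2\le4(t/K)^2.$$
Hölder's inequality gives $\mathbb E|B_x|\ge\frac12\sqrt{t/K}$. By (12), the mean of $t^{-1}\sum_x|B_x|$ is at least $\eta/4$. Changing one observation changes this quantity by at most $2/t$. The inequalities of McDiarmid and Markov now show that, for large $j$, with probability at least $1/2$,
$$\frac1t\sum_x|B_x|\ge\frac\eta8\qquad\text{and}\qquad\sum_xB_x^2\le4t. \tag{14}$$

**Every minimizer overfits.** Assume (14), and realize the labelling $y(x)=\operatorname{sign}B_x$, with ties broken arbitrarily. The outputs at the points of $S_j$ lie on the axis, where both losses are Euclidean. By (13) and the choice of $\tau$, the objective of this network is at most
$$\tau^2-2\tau\cdot\frac16\cdot\frac\eta8+4L+\frac1j+C_2A_0\le\tau^2-3.$$
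For large $j$, any $\hat\theta_t$ satisfying (3) therefore has objective at most $\tau^2-2$. In particular $\Omega(\hat\theta_t)\le R_j$, so (13) applies to it.

Put $v_x=\hat f_t([x])$. Since $\mathsf d\ge\mathsf d_1$,
$$\tau^2-2\ge\mathcal E_D(\hat f_t)\ge\tau^2-\frac{2\tau}t\sum_x|v_x||B_x|-\frac1j.$$
Thus $\sum_x|v_x||B_x|\ge t/(2\tau)$. Cauchy–Schwarz and (14) give $\sum_x|v_x|^2\ge t/(16\tau^2)$. A fresh response has mean zero and is independent of the input. Using (13) again, together with $K\le t$, we get
$$\mathcal E(\hat f_t)\ge\tau^2+\frac1K\sum_x|v_x|^2-\frac1j\ge\tau^2+\frac1{16\tau^2}-\frac1j.$$
Finally, $\mathcal E^*\le\mathcal E(0)=\tau^2$. So for all large $j$, the excess risk at time $t_j$ is at least $1/(32\tau^2)$ with probability at least $1/2$. This completes the proof of Theorem 1. ∎

*Proof of the claim in Section 3.1.* Almost surely the sampled $x_i$ are distinct. Lemma 8(b) gives a piecewise linear map $F$ of the axis, with nonzero slopes, such that $F(x_i)=\xi_i$ and $F(2)=0$. It has finitely many zeros, so for some $\delta\in(0,1)$ we have $|F|\ge\delta$ on at least half of $[-1,1]$.

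Let $\psi$ be increasing and piecewise linear, equal to the identity outside $(-1,1)$, with $\psi(0)=0$ and $\psi(\pm\delta)=\pm1/2$. By (6), $\psi\circ F$ is a stack. It has zero empirical risk. After truncation at any $M\ge1$, its excess risk is $\mathbb E|\pi_M\psi(F(x))|^2\ge1/8$. ∎
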